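\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\IP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\para}[1]{\vspace{.5em}\noindent\textbf{#1}~}

\begin{document}

\title{Exact Functional Liftings of Vectorial Variational Problems with Curvature Regularization and Semiconcave Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Liftings with Curvature Regularization and Semiconcave Data}
\institute{}
\maketitle

\begin{abstract}
We construct an exact convex lifting for a class of vectorial variational problems with second-order regularization. The domain has dimension at most three, the regularizer is strongly convex in the Laplacian with periodic or Neumann boundary conditions, and the data term is semiconcave: it is a lower envelope of paraboloids of curvature $K$ centered in a compact set of labels. We enlarge the label space by finitely many global coordinates. The minimizers of the resulting nonlocal convex functional are precisely the mixtures of lifted global minimizers, and an explicit projection recovers these. For the squared Laplacian on periodic pixel grids, with $K$ and the dimension of the range fixed, all global minimizers can thus be computed exactly, in time polynomial in the input length and in the magnitude of the integer labels. If $K$ is part of the input, approximate minimization in 2D takes time exponential in $K^{1/4}$ times logarithmic factors, and the power $1/4$ is optimal under the exponential time hypothesis. With the absolute Laplacian in place of the squared one, the 2D problem is NP-hard for every fixed $K$.

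\keywords{variational methods \and curvature regularization \and exact convex relaxation \and functional lifting \and submodularity.}
\end{abstract}

% ==============================================================================
\section{Introduction}

Let $\Omega$ be a domain of dimension $d\le 3$ and unit volume. This paper is about global minimizers of
\begin{equation}\label{eq:intro}
    F(u)=\int_\Omega \rho(x,u(x))+\eta(\Delta u(x))\,dx
\end{equation}
among functions $u\colon\Omega\to\R^s$ with periodic or Neumann boundary conditions. We assume that $\eta-\frac12|\cdot|^2$ is convex and grows at most quadratically. The main example is \emph{curvature regularization} \cite{fischer}, where $\eta=\frac12|\cdot|^2$. The data term is non-convex and has the form
\begin{equation}\label{eq:rho}
    \rho(x,z)=\min_{y\in\Gamma}\Big\{g(x,y)+\frac K2|z-y|^2\Big\},
\end{equation}
with a compact set of \emph{labels} $\Gamma\subset\R^s$, label costs $g$ that need not be convex or continuous, and $K>0$. The values of $u$ are not confined to $\Gamma$. A weight in front of the regularizer can be absorbed into $g$ and $K$, so large $K$ means weak regularization.

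Formula \eqref{eq:rho} covers squared distances to compact sets, as in closest-point registration, and matching costs under quadratic decoupling, as in large-displacement optical flow \cite{steinbruecker}. More generally, let $\rho_0$ be bounded, $L_0$-Lipschitz in $z$, and \emph{semiconcave} in the sense that $\rho_0(x,\cdot)-\frac K2|\cdot|^2$ is concave. Take $g(x,y)=\sup_z\{\rho_0(x,z)-\frac K2|z-y|^2\}$, and let $\Gamma$ be the ball of radius $r+L_0/K$. Then $\rho\ge\rho_0$, with equality for $|z|\le r$, so all global minimizers bounded by $r$ are preserved. This includes image registration with the squared Euclidean distance, a bounded reference image and a template that is bounded in $C^2$.

We ask whether $F$ can be replaced by a convex functional whose minimizers yield global minimizers of $F$. Passing to probability measures on the whole function space does this trivially, at exponential cost. The aim of \emph{functional lifting} is to do it with measures on a finite-dimensional label space, and with a functional that can be computed. We show that this is possible for \eqref{eq:intro}--\eqref{eq:rho}.

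\para{Scalar first-order problems}
For scalar $u$ and convex regularizers of $\nabla u$, the calibration method \cite{alberti} leads to an exact lifting, and thresholding turns lifted minimizers into global ones \cite{pock}. Ishikawa's construction \cite{ishikawa} is the discrete counterpart. Both rest on submodularity: the average of a submodular functional over all thresholds is convex \cite{lovasz,bach}. We use this principle as well.

\para{Vectorial data}
Liftings for $s>1$ have been built from the components of $u$ \cite{strekalovskiy} and from measures on the range \cite{laude,bostelmann}. They come without a general guarantee of exactness. The natural measure-valued relaxations can have a strictly smaller minimum than the original problem \cite{korda}, even for the Dirichlet energy \cite{kroshnin}.

\para{Higher-order regularization and projection}
Loewenhauser and Lellmann \cite{loewenhauser} lifted the discretized absolute Laplacian. Vogt and Lellmann \cite{vl} gave a continuous lifting for vectorial problems with general convex Laplacian terms, whose agreement with $F$ on graphs was studied further in \cite{vhbl}. Their stated goal was to find global solutions. They observed that thresholding fails already for $\rho(x,z)=(|x|-|z|)^2$ on an interval, and they left exactness and projection open. Their example has the form \eqref{eq:rho} and is our starting point.

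\para{Finite-dimensional reductions}
If the second derivative of $\rho$ in $z$ is bounded from \emph{below}, fixing finitely many low frequencies of $u$ leaves a convex problem. This is the classical reduction behind \cite{amann,vavasis}. It does not apply to \eqref{eq:rho}, which bounds the second derivative only from above and has concave kinks wherever the best label jumps. Global methods are also known for quadratic forms of fixed rank \cite{ferrez} and for registration with few transformation parameters \cite{lian,dym}. Here the interaction between labels has unbounded rank and the deformation is nonparametric. Closest in spirit is branch-and-mincut \cite{lempitsky}, which searches over global parameters and solves a submodular problem for each. In our setting, neither the Laplacian term nor the vectorial data term is submodular to begin with.

\para{Contribution}
In Section~\ref{sec:lifting}, we lift $F$ to a nonlocal convex functional of maps $\Omega\to\IP(\R^m\times\Gamma)$, where $m$ depends only on the domain, $s$ and $K$. We prove that the lifting is exact, determine its minimizers and give a projection (Theorem~\ref{thm:main} and Corollary~\ref{cor:convex}). For the squared Laplacian on periodic grids and fixed $s$ and $K$, linear programming then finds all global minimizers in polynomial time, if the labels are integer vectors of polynomial magnitude (Theorem~\ref{thm:lp}). To our knowledge, neither was known for this class, even for scalar data in 2D.

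Section~\ref{sec:complexity} examines the limits of this result on grids. In 2D, we determine the power of $K$ that governs the cost of approximate minimization, assuming the exponential time hypothesis. We show that the absolute Laplacian, which lacks strong convexity, leads to an NP-hard problem. In two borderline cases, including Horn--Schunck regularization in 2D, we obtain quasi-polynomial time for fixed $s$ and $K$.

% ==============================================================================
\section{An exact lifting for vectorial second-order problems}\label{sec:lifting}

\subsection{Continuous formulation}\label{sec:continuous}

We use a setting that includes both continuous domains and grids. Let $\Omega$ be a compact metric space with a completed Borel probability measure $\nu$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu;\R^s)$, and
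\[
    \|u\|_\infty:=\sup_x|u(x)|_\infty,\qquad \|v\|_1:=\int_\Omega|v(x)|_1\,d\nu(x).
\]
We minimize $F(u):=\int_\Omega\rho(x,u(x))\,d\nu+R(u)$ over $u\in U$, under the following assumptions.
\begin{description}
\item[(A1)] $U$ is a Hilbert space with norm $(\|u\|^2+[u]^2)^{1/2}$, where $[\cdot]$ is a seminorm. It contains the constants and is compactly embedded in $C(\Omega;\R^s)$.
\item[(A2)] $R\colon U\to\R$ is continuous, $R-\frac12[\cdot]^2$ is convex, and $R(u+a)=R(u)$ for all $a\in\R^s$.
\item[(A3)] $\rho$ is given by \eqref{eq:rho}, where $g\colon\Omega\times\Gamma\to\R\cup\{+\infty\}$ is Borel and lower semicontinuous in $y$, and $x\mapsto\min_y g(x,y)$ is bounded.
\end{description}
Problem \eqref{eq:intro} is the case $[u]=\|\Delta u\|$, with $U=H^2$ on the torus, or $U=\{u\in H^2:\partial_nu=0\}$ on a box or a smooth bounded domain. The restriction $d\le3$ gives the compact embedding. One may also take $U=H^k$ and $[u]=\|D^ku\|$ with $k>d/2$ on a bounded Lipschitz domain, without boundary conditions. Convex terms such as total variation may be added to $R$.

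The function $\rho$ is locally Lipschitz in $z$, uniformly in $x$, and $\rho\ge\frac K4|z|^2-C$. Hence $F$ is coercive and weakly sequentially lower semicontinuous, and it attains its minimum. For measurable $v\colon\Omega\to\Gamma$, put
\[
    J(u,v):=\int_\Omega g(x,v(x))\,d\nu+\frac K2\|u-v\|^2+R(u)\ \ge\ F(u).
\]
We call $v$ a \emph{best labeling} of $u$ if equality holds. Every $u$ has one, by measurable selection \cite[Theorem 14.37]{rw}. Labelings and their lifts are identified when they agree $\nu$-almost everywhere.

\para{Pinning}
Set $\theta:=1/(8s^2)$. A \emph{pinning map} is a bounded linear surjection $\Pi\colon U\to\R^m$ whose first $s$ components are $\int u\,d\nu$ and which satisfies
\begin{equation}\label{eq:pin}
    K\|\phi\|_\infty^2\le\theta\,[\phi]^2\qquad\text{for all }\phi\in\ker\Pi .
\end{equation}
This condition involves neither $g$ nor $\Gamma$.

We denote by $\Omega_n:=(\frac1n\Z/\Z)^d$, $n\ge3$, the periodic grid. It carries the uniform measure and the $(2d+1)$-point Laplacian $\Delta$ of mesh size $1/n$.

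\begin{lemma}\label{lem:pin}
Under \textup{(A1)}, a pinning map exists. On the torus and on $\Omega_n$, with $d\le3$ and $[u]=\|\Delta u\|$, one can take the real Fourier coefficients with frequencies $|k|_\infty<M$, where $M=\lceil C(s^2K)^{1/(4-d)}\rceil$ and $C$ is an absolute constant. Then $m\le s(2M)^d$, independently of $n$.
\end{lemma}

\begin{proof}
The unit ball of $U$ is equicontinuous. So for every $\epsilon>0$ there is a finite subset of $\Omega$ such that all $\phi\in U$ vanishing on it satisfy
\[
    \|\phi\|_\infty^2\le\epsilon(\|\phi\|^2+[\phi]^2)\le\epsilon s\|\phi\|_\infty^2+\epsilon[\phi]^2 .
\]
Choose $\epsilon$ small, let $\Pi$ consist of the mean and the values on this set, and delete redundant components.

On the torus, and on $\Omega_n$ for $k\in(-n/2,n/2]^d$, the eigenvalues of $-\Delta$ satisfy $\lambda_k\ge16|k|^2$. If the coefficients of $\phi$ with $|k|_\infty<M$ vanish, the Cauchy--Schwarz inequality gives $\|\phi\|_\infty^2\le[\phi]^2\sum_{|k|_\infty\ge M}\lambda_k^{-2}\le C'M^{d-4}[\phi]^2$.
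\qed
\end{proof}

Fix a pinning map. For $c\in\R^m$ and $v\in L^2(\nu;\R^s)$, let $u_c(v)$ be the unique solution of the strongly convex denoising problem
\[
    E_c(v):=\min\Big\{\frac K2\|u-v\|^2+R(u):\ u\in U,\ \Pi u=c\Big\}.
\]
By (A2) and \eqref{eq:pin}, every $\phi\in\ker\Pi$ satisfies
\begin{equation}\label{eq:growth}
    \frac K2\|u_c(v)+\phi-v\|^2+R(u_c(v)+\phi)\ \ge\ E_c(v)+\frac K{2\theta}\|\phi\|_\infty^2 .
\end{equation}
We correct $E_c$ by a quadratic term of rank one:
\[
    S_c(v):=E_c(v)-\frac{K\theta}2\,\ell_c(v)^2,\qquad
    \ell_c(v):=\sum_{j=1}^s\Big(\int_\Omega v_j\,d\nu-c_j\Big).
\]
Inequalities, minima $\wedge$ and maxima $\vee$ of vector-valued functions are understood pointwise and component-wise.

\begin{lemma}\label{lem:sub}
$S_c$ is submodular: $S_c(v\wedge w)+S_c(v\vee w)\le S_c(v)+S_c(w)$.
\end{lemma}

\begin{proof}
Put $\phi=u_c(w)-u_c(v)$. Adding \eqref{eq:growth} for $(v,\phi)$ and for $(w,-\phi)$ gives $\frac K\theta\|\phi\|_\infty^2\le K\langle w-v,\phi\rangle$. Hence
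\begin{equation}\label{eq:lip}
    \|u_c(w)-u_c(v)\|_\infty\le\theta\|w-v\|_1 .
\end{equation}
The function $E_c$ is convex. Using $u_c(v)$ as a competitor, we also find
\[
    E_c(v+f)\le E_c(v)+K\langle v-u_c(v),f\rangle+\tfrac K2\|f\|^2 .
\]
So $E_c$ is differentiable with gradient $K(v-u_c(v))$, and
\begin{equation}\label{eq:grad}
    \nabla S_c(v)=K(v-T(v)),\qquad T(v):=u_c(v)+\theta\,\ell_c(v)\,(1,\dots,1).
\end{equation}
If $v\le w$, then $\ell_c(w)-\ell_c(v)=\|w-v\|_1$, and \eqref{eq:lip} shows that $T(v)\le T(w)$.

For general $v,w$, let $f=(v-w)\vee0$. Then $v\vee w=w+f$, $v=(v\wedge w)+f$ and $\langle w-(v\wedge w),f\rangle=0$. Therefore
\begin{align*}
    &\big(S_c(v\vee w)-S_c(w)\big)-\big(S_c(v)-S_c(v\wedge w)\big)\\
    &\qquad=-K\int_0^1\big\langle T(w+tf)-T((v\wedge w)+tf),\,f\big\rangle\,dt,
\end{align*}
which is nonpositive because $T$ preserves order.
\qed
\end{proof}

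\para{The lifted functional}
Let $\mat v\colon\Omega\to\IP(\Gamma)$ be a measurable map into the Borel probability measures on $\Gamma$. Thresholding all components at level $t\in(0,1)$ gives a function $Q_t\colon\Omega\to\R^s$,
\[
    Q_{t,j}(x):=\inf\big\{r:\ \mat v_x(\{y:y_j\le r\})>t\big\}.
\]
Its values need not lie in $\Gamma$. We define
\begin{equation}\label{eq:lifted}
    \cF_c(\mat v):=\int_\Omega\int_\Gamma g(x,y)\,d\mat v_x(y)\,d\nu(x)+\int_0^1S_c(Q_t)\,dt .
\end{equation}
A labeling $v$ is lifted to the map $\delta_v\colon x\mapsto\delta_{v(x)}$.

\begin{proposition}\label{prop:convex}
For every $c\in\R^m$, the functional $\cF_c$ is convex. If $\Pi u=c$, then $\cF_c(\delta_v)\le J(u,v)$ for every labeling $v$.
\end{proposition}

\begin{proof}
The second claim follows from $S_c(v)\le E_c(v)$. For the first, we adapt the standard argument for the Lov\'asz extension \cite{lovasz,bach}.

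Let $\mathcal S(\mat v)$ be the last integral in \eqref{eq:lifted}. It makes sense for measures on a box containing $\Gamma$. By \eqref{eq:lip} and \eqref{eq:grad}, $S_c$ is Lipschitz with respect to $\|\cdot\|_1$ on functions with values in this box. Thus
\[
    |\mathcal S(\mat v)-\mathcal S(\mat v')|\le C\int_0^1\|Q_t-Q_t'\|_1\,dt .
\]
The integral on the right equals the $L^1$ distance between the distribution functions of the components, and these depend linearly on $\mat v$ and $\mat v'$. By approximation, it suffices to prove midpoint convexity when $t\mapsto Q_t$ and $t\mapsto Q'_t$ are constant on each of $p$ intervals of length $1/p$.

In that case, $\frac12(\mathcal S(\mat v)+\mathcal S(\mat v'))$ is the average of $S_c$ over $2p$ functions. A fixed sequence of replacements $(v,w)\mapsto(v\wedge w,v\vee w)$, as in bubble sort, orders these functions at all points and in all components. By Lemma~\ref{lem:sub}, the average does not increase. The ordered functions are the thresholds of $\frac12(\mat v+\mat v')$.
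\qed
\end{proof}

\subsection{Projection of lifted solutions}\label{sec:projection}

For $s>1$, the thresholds $Q_t$ do not respect the coupling of the components in $g$, so submodularity alone does not give exactness. We argue differently. If the measures $\mat v_x$ are spread out, the lifting underestimates the energy by an amount quadratic in their spread. But a spread also allows the data term to be lowered by a constant shift of $u$, which costs no regularization. Condition \eqref{eq:pin} makes the second effect larger than the first.

The two effects are compared by an elementary inequality.

\begin{lemma}\label{lem:cov}
If $f,h\colon(0,1)\to\R$ are bounded, nondecreasing and of mean zero, then $\int_0^1|fh|\le3\int_0^1fh$.
\end{lemma}

\begin{proof}
Choose $\alpha\in(0,1)$ with $f\le0$ on $(0,\alpha)$ and $f\ge0$ on $(\alpha,1)$. Choose $\beta$ likewise for $h$. If $\alpha=\beta$, then $fh\ge0$ almost everywhere. Otherwise we may assume $\alpha<\beta$, and $fh$ can be negative only on $[\alpha,\beta]$. Put $I=\int_\alpha^\beta f|h|$. By monotonicity,
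\begin{align*}
    \int_0^\alpha fh&\ge|h(\alpha)|\int_0^\alpha|f|=|h(\alpha)|\int_\alpha^1f\ge I,\\
    \int_\beta^1fh&\ge f(\beta)\int_\beta^1h=f(\beta)\int_0^\beta|h|\ge I .
\end{align*}
Hence $\int fh\ge I$, and $\int|fh|=\int fh+2I\le3\int fh$.
\qed
\end{proof}

Given $c$ and $\mat v$, we project by averaging and then denoising:
\begin{equation}\label{eq:proj}
    \bar v(x):=\int_\Gamma y\,d\mat v_x(y),\qquad \bar u:=u_c(\bar v).
\end{equation}
The mean residual and the spread are
\[
    b:=\int_\Omega(\bar v-\bar u)\,d\nu,\qquad
    D(\mat v):=\int_\Omega\int_\Gamma|y-\bar v(x)|_1\,d\mat v_x(y)\,d\nu(x).
\]

\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A3)}, and let $\Pi$ be a pinning map. For all $c\in\R^m$ and all measurable $\mat v\colon\Omega\to\IP(\Gamma)$,
\begin{equation}\label{eq:main}
    \cF_c(\mat v)\ \ge\ \min_{a\in\R^s}F(\bar u+a)+\frac K4|b|^2+\frac K{12s^2}D(\mat v)^2 .
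\end{equation}
Consequently,
\[
    \min_{c,\mat v}\cF_c(\mat v)=\min_UF .
\]
The minimizing pairs $(c,\mat v)$ are exactly the pairs $(\Pi u^*,\delta_{v^*})$, where $u^*$ is a global minimizer of $F$ and $v^*$ is a best labeling of $u^*$. For such a pair, \eqref{eq:proj} returns $u^*$. Both $u^*$ and $v^*$ are determined by $\Pi u^*$.
\end{theorem}

\begin{proof}
We may assume $\cF_c(\mat v)<\infty$. Put
\[
    W_t:=Q_t-\bar v,\qquad a_j(t):=\int_\Omega W_{t,j}\,d\nu,\qquad V:=\max_j\int_0^1a_j(t)^2\,dt .
\]
For uniformly distributed $t$, the number $Q_{t,j}(x)$ has the law of $y_j$ under $\mat v_x$. In particular, $t\mapsto W_{t,j}(x)$ is nondecreasing with mean zero. We compare both sides of \eqref{eq:main} with
\begin{align*}
    \bar J&:=\int_\Omega\int_\Gamma\Big(g(x,y)+\frac K2|\bar u(x)-y|^2\Big)d\mat v_x\,d\nu+R(\bar u)\\
    &\phantom{:}=\int_\Omega\int_\Gamma g\,d\mat v_x\,d\nu+E_c(\bar v)+\frac K2\int_0^1\|W_t\|^2\,dt .
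\end{align*}

\emph{Step 1: the spread.}
We have $D(\mat v)=\int_0^1\|W_t\|_1\,dt$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:cov},
\begin{align}
    D(\mat v)^2\le\int_0^1\|W_t\|_1^2\,dt
    &\le s\sum_j\iint\!\int_0^1|W_{t,j}(x)W_{t,j}(x')|\,dt\,d\nu(x)\,d\nu(x')\nonumber\\
    &\le3s\sum_j\int_0^1a_j(t)^2\,dt\ \le\ 3s^2V .\label{eq:spread}
\end{align}

\emph{Step 2: the loss from lifting.}
Write $u_c(Q_t)=\bar u+\phi$ with $\phi\in\ker\Pi$. Expanding $\|\bar u+\phi-\bar v-W_t\|^2$ and applying \eqref{eq:growth} at $\bar v$, we get
\begin{align*}
    E_c(Q_t)\ge E_c(\bar v)&+K\langle\bar v-\bar u,W_t\rangle+\frac K2\|W_t\|^2\\
    &+\frac K{2\theta}\|\phi\|_\infty^2-K\|\phi\|_\infty\|W_t\|_1 .
\end{align*}
The second line is at least $-\frac{K\theta}2\|W_t\|_1^2$, and the term linear in $W_t$ integrates to zero in $t$. Moreover, $\ell_c(Q_t)=\sum_j(b_j+a_j(t))$, so $\int_0^1\ell_c(Q_t)^2dt\le s|b|^2+s^2V$. With \eqref{eq:spread} and $\theta=1/(8s^2)$, this gives
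\begin{equation}\label{eq:loss}
    \cF_c(\mat v)\ \ge\ \bar J-\frac{K\theta}2\big(s|b|^2+4s^2V\big)\ \ge\ \bar J-\frac K4\big(|b|^2+V\big).
\end{equation}

\emph{Step 3: the gain from a shift.}
Let $j$ attain the maximum in $V$, let $e_j$ be the $j$-th unit vector, and put $u^t:=\bar u+b+a_j(t)e_j$. Then $R(u^t)=R(\bar u)$.

Fix $x$. There is a random pair $(t,Y)$ such that $t$ is uniform, $Y$ has law $\mat v_x$, and $Y_j=Q_{t,j}(x)$: draw $t$, and then draw the other components of $Y$ from their conditional law given $Y_j$. Using $Y$ as a competitor in \eqref{eq:rho} and taking expectations yields
\begin{align*}
    \int_0^1\rho(x,u^t(x))\,dt
    &\le\int_\Gamma\Big(g(x,y)+\frac K2|\bar u(x)-y|^2\Big)d\mat v_x+\frac K2\big(|b|^2+V\big)\\
    &\quad-K\,b\cdot(\bar v(x)-\bar u(x))-K\int_0^1a_j(t)W_{t,j}(x)\,dt .
\end{align*}
The second line integrates over $\Omega$ to $-K|b|^2-KV$. Hence
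\begin{equation}\label{eq:gain}
    \min_aF(\bar u+a)\le\int_0^1F(u^t)\,dt\le\bar J-\frac K2\big(|b|^2+V\big).
\end{equation}
Together, \eqref{eq:spread}, \eqref{eq:loss} and \eqref{eq:gain} prove \eqref{eq:main}.

\emph{Step 4: the minimizers.}
By \eqref{eq:main}, we always have $\cF_c(\mat v)\ge\min F$. By Proposition~\ref{prop:convex}, equality holds at every pair $(\Pi u^*,\delta_{v^*})$. For such a pair, $u^*$ minimizes $J(\cdot,v^*)$, so $u^*=u_{\Pi u^*}(v^*)$.

Conversely, equality forces $D(\mat v)=0$ and $b=0$. Then $\mat v=\delta_{\bar v}$ and $\ell_c(\bar v)=0$, so that
\[
    \min F=\cF_c(\mat v)=J(\bar u,\bar v)\ge F(\bar u).
\]
Thus $\bar u$ is a global minimizer with best labeling $\bar v$, and $\Pi\bar u=c$. Finally, if two minimizing pairs have the same $c$, their midpoint is minimizing by convexity. It therefore consists of Dirac measures, and the two pairs coincide.
\qed
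\end{proof}

To obtain a single convex problem, we lift $c$ as well. Let $\mathcal C$ be the convex set of measurable maps $\mat u\colon\Omega\to\IP(\R^m\times\Gamma)$ whose marginal $\pi$ on $\R^m$ does not depend on $x$. Disintegrate $d\mat u_x(c,y)=d\mat v^c_x(y)\,d\pi(c)$, jointly measurably in $(x,c)$, and set
\[
    \cF(\mat u):=\int_{\R^m}\cF_c(\mat v^c)\,d\pi(c).
\]
The integrand is bounded below by Theorem~\ref{thm:main}. It is measurable because $E_c(v)$ is continuous in $v$, and is finite and convex, hence continuous, in $c$.

\begin{corollary}\label{cor:convex}
Under the assumptions of Theorem~\ref{thm:main}, $\cF$ is convex on $\mathcal C$, and $\min_{\mathcal C}\cF=\min_UF$. A map $\mat u$ minimizes $\cF$ if and only if, for $\pi$-almost every $c$, we have $(c,\mat v^c)=(\Pi u^*,\delta_{v^*})$ for a global minimizer $u^*$ of $F$ and its best labeling $v^*$. Conditioning on $c$ and applying \eqref{eq:proj} recovers $u^*$.
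\end{corollary}

\begin{proof}
Let $\mat u=\lambda\mat u'+(1-\lambda)\mat u''$ with $0<\lambda<1$. The conditional measures of $\mat u$ are convex combinations of those of $\mat u'$ and $\mat u''$. The weights are $\lambda\,d\pi'/d\pi$ and $(1-\lambda)\,d\pi''/d\pi$, and they do not depend on $x$. So convexity follows from Proposition~\ref{prop:convex} by integration. The other claims follow from Theorem~\ref{thm:main}.
\qed
\end{proof}

\subsection{Connection to the lifting of Vogt and Lellmann \cite{vl}}

The example of \cite{vl} has $\Omega=\Gamma=[-1,1]$. In our notation, $d\nu=dx/2$, $U=H^2$, $[u]=\|u''\|$, $R=\frac12[\cdot]^2$ and $K=2$. The label cost is $g(x,y)=0$ if $|y|=|x|$, and $+\infty$ otherwise.

If $\phi$ vanishes at $-1$, $0$ and $1$, the Green function of the unit interval gives $\|\phi\|_\infty^2\le\frac1{48}\int|\phi''|^2dx=\frac1{24}[\phi]^2$. So $\Pi u=(\int u\,d\nu,u(-1),u(0),u(1))$ is a pinning map. The minimizers of $\cF$ are the mixtures of the two lines $u(x)=\pm x$, with $c=\pm(0,-1,0,1)$. Conditioning separates the lines that thresholding confuses.

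For the lifting of \cite{vl}, the difficulty goes beyond the choice of projection, because even the optimal value can be wrong. Up to normalization, that functional is the supremum of $\iint(p_{xx}+q)\,d\mat u_x\,dx$ over test functions with $p$ compactly supported in $x$ and concave in $z$, and with $q\le\rho-\frac12p_z^2$. Take $\gamma(x)=1+x^2$, $\Gamma=[-3,3]$, $\rho=(|z|-\gamma(x))^2$ and $\mat u=\frac12(\delta_\gamma+\delta_{-\gamma})$. Integrating by parts as in \cite[Proposition 1]{vl}, and then using concavity again, we find
\[
    \int p_{xx}(x,\gamma)+p_{xx}(x,-\gamma)\,dx\le\int\gamma''\big(p_z(x,\gamma)-p_z(x,-\gamma)\big)dx\le0 .
\]
Also $q\le0$ on both graphs, so the lifted value is at most zero. But $\min F>0$, since the minimum is attained and no affine function has modulus $\gamma$.

\subsection{Numerical aspects}\label{sec:numerics}

\para{Discretization}
From now on, $\Omega=\Omega_n$ has $N=n^d$ pixels, and $R(u)=\frac12[u]^2$ with $[u]=\|\Delta u\|$ unless stated otherwise. An instance consists of a label set $\Gamma\subset\Z^s\cap[-B,B]^s$ with $B\ge1$, and a table of costs $g(x,y)\in\mathbb Q\cup\{+\infty\}$ with a finite entry for each pixel. The number $K\ge1$ is rational. Constants may depend on $d$ and $s$.

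A global minimizer $u^*$ with best labeling $v^*$ minimizes the quadratic function $J(\cdot,v^*)$. Therefore $u^*=Gv^*$ with $G:=K(\Delta^2+K)^{-1}$. In particular, $\|u^*\|\le\sqrt s\,B$, and
\begin{equation}\label{eq:quad}
    J(u^*+\phi,v^*)=\min F+\tfrac K2\|\phi\|^2+\tfrac12[\phi]^2\qquad\text{for all }\phi .
\end{equation}

\para{Linear programming}
Now $S_c$ is a quadratic polynomial in the entries $v_\alpha$, $\alpha=(x,j)$. By Lemma~\ref{lem:sub}, its mixed coefficients are nonpositive. We can thus write
\[
    S_c(v)=\sum_\alpha p_\alpha(v_\alpha)+\sum_{\alpha<\beta}w_{\alpha\beta}(v_\alpha-v_\beta)^2,\qquad w_{\alpha\beta}\ge0,
\]
with univariate polynomials $p_\alpha$. In \eqref{eq:lifted}, the first sum becomes linear in $\mat v$. Each squared difference becomes the optimal quadratic transport cost between two marginals, because the monotone coupling is optimal on the line. With one transport plan for each pair, minimizing $\cF_c$ is a linear program in $O(N^2|\Gamma|^2)$ variables. If $\Pi$ and $c$ are rational, its coefficients are obtained by rational linear algebra.

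\begin{theorem}\label{thm:lp}
Fix $d\le3$, $s$ and $K$. For the squared Laplacian on $\Omega_n$ and data terms \eqref{eq:rho} with labels in $\Z^s\cap[-B,B]^s$, all global minimizers of $F$ can be computed exactly, in time polynomial in $B$ and the input length. It suffices to solve $O_K((NB)^m)$ linear programs of polynomial size, where $m=O(K^{d/(4-d)})$.
\end{theorem}

\begin{proof}
We first make $\Pi$ rational. Enlarge $M$ in Lemma~\ref{lem:pin} by a constant factor, so that \eqref{eq:pin} holds with $\theta/4$. If $n<2M$, then $N$ is bounded and we try all labelings. Otherwise, let $\mu=(2M-1)^d$. In the definition of $\Pi$, replace each nonconstant orthonormal trigonometric basis function by a rational-valued one within uniform distance $1/(4\mu)$.

For $\phi$ in the new kernel, the low-frequency part has supremum norm at most $\frac12\|\phi\|_\infty$. Applying the original estimate to the high-frequency part gives \eqref{eq:pin}. On the low frequencies, the matrix of the new $\Pi$ differs from the identity by at most $1/4$ in norm.

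Let $u^*$ be a global minimizer and $c^*=\Pi u^*$. For any $c$, there is a low-frequency $\phi$ with $\Pi(u^*+\phi)=c$ and $\|\phi\|\le2|c-c^*|$. By Proposition~\ref{prop:convex} and \eqref{eq:quad},
\[
    \cF_c(\delta_{v^*})\le\min F+C_K|c-c^*|^2 .
\]
Let $\mat v$ minimize $\cF_c$. By convexity, the same bound holds at $\mat w=\frac12(\mat v+\delta_{v^*})$. Then \eqref{eq:main} gives $D(\mat w)\le C_K|c-c^*|$, with a new constant. The mass at $v^*$ alone contributes $\frac14\|\bar v-v^*\|_1$ to $D(\mat w)$. Therefore
\[
    \|\bar v-v^*\|_\infty\le N\|\bar v-v^*\|_1\le4C_KN|c-c^*| .
\]
If $|c-c^*|<1/(8C_KN)$, rounding $\bar v$ to the nearest integers returns $v^*$.

Since $|c^*|=O_K(B)$, a lattice of $O_K((NB)^m)$ points contains such a $c$ for every $u^*$. For each lattice point, solve the linear program, round $\bar v$ to an integer function $v$, and evaluate $F(Gv)$ exactly. The functions $Gv$ of least energy are all the global minimizers.
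\qed
\end{proof}

% ==============================================================================
\section{Complexity results}\label{sec:complexity}

We keep the setting of Section~\ref{sec:numerics}. The upper bounds below use a local version of the shift argument. It says that best labelings, although discontinuous at each pixel, are stable in the mean at a global minimizer.

\begin{lemma}\label{lem:stable}
Let $R=\frac12[\cdot]^2$ for a Hilbert seminorm on scalar functions, applied component-wise. Let $u^*$ be a global minimizer with best labeling $v^*$, and let $v$ be a best labeling of any $u$. If $X\subset\Omega_n$ and $\chi\colon\Omega_n\to\R$ equals $1$ on $X$, then
\[
    \int_X|v-v^*|_1\,d\nu\le s\,2^{s+1}\big(\|\chi\|^2+K^{-1}[\chi]^2\big)\max_X|u-u^*|_\infty .
\]
\end{lemma}

\begin{proof}
For $a\in\R^s$, put
\[
    \beta(x,a):=g(x,v^*(x))+\tfrac K2|u^*(x)+a-v^*(x)|^2-\rho(x,u^*(x)+a)\ \ge0 .
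\]
Identity \eqref{eq:quad} holds for every such $R$. Together with minimality, it gives
\[
    \int_X\beta(x,a)\,d\nu\le J(u^*+a\chi,v^*)-F(u^*+a\chi)\le\tfrac12|a|^2\big(K\|\chi\|^2+[\chi]^2\big).
\]
Using $v(x)$ as a competitor in $\rho$, we bound $\beta(x,\cdot)$ from below by an affine function with gradient $K(v-v^*)(x)$. This function is nonnegative at $(u-u^*)(x)$, since $v$ is a best labeling of $u$. Let $\delta>\max_X|u-u^*|_\infty$. For each $x\in X$, some $a\in\{\pm2\delta\}^s$ then satisfies $\beta(x,a)\ge K\delta|v(x)-v^*(x)|_1$. Sum over these $2^s$ vectors, divide by $K\delta$, and let $\delta$ decrease to the maximum.
\qed
\end{proof}

The lower bounds use the $r\times r$ \emph{king's graph}, in which lattice points at $\ell^\infty$ distance one are adjacent. Nguyen et al.\ \cite[Sections V.A--B]{nguyen} transform any graph with $p$ vertices, in polynomial time, into a vertex-weighted induced subgraph $H$ of the king's graph with $r=O(p)$. Every maximum weight independent set of $H$ yields a maximum independent set of the given graph. After scaling, the weights $\omega_x$ are positive integers bounded by an absolute constant $\bar\omega$. The weighted problem is therefore NP-hard. Under the exponential time hypothesis (ETH), it cannot be solved in time $2^{o(r)}$ \cite{ipz}.

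\para{Dependence on the regularization weight}
The degree of the polynomial in Theorem~\ref{thm:lp} grows with $K$. When $K$ varies, the relevant quantity is $K^{1/4}$, the side length of the image in units of the smoothing length.

\begin{theorem}\label{thm:K}
Consider the squared Laplacian on $\Omega_n$ with data terms \eqref{eq:rho}. Let $K\ge1$ and $\varepsilon\in(0,\frac12]$ be part of the input, and put $\Lambda:=\log(nBK/\varepsilon)$. Running times are given up to a polynomial factor in the input length.
\begin{enumerate}
\item[(a)] For $d\le3$ and fixed $s$, a function $u$ with $F(u)\le\min F+\varepsilon$ can be found in time $\exp(O(K^{(d-1)/4}\Lambda^{2d+1}))$.
\item[(b)] Let $d=2$, $s=1$ and $\Gamma=\{0,1\}$. Under ETH, there is no $\sigma>0$ for which this is possible in time $\exp(K^{1/4-\sigma}\Lambda^{O(1)})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $h=K^{-1/4}$ and fix a global minimizer $u^*$. By \eqref{eq:quad}, every $u$ within uniform distance $\delta=\varepsilon/(C(K+n^4))$ of $u^*$ is $\varepsilon$-optimal. Both $1/\delta$ and $\|u^*\|_\infty$ are at most $e^{O(\Lambda)}$.

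\emph{Reduction to local lists.}
Suppose $h\ge2/n$, and divide the torus into $\lceil1/h\rceil^d$ equal cubes. For each cube we will compute a list of $\exp(O(\Lambda^{2d+1}))$ functions, one of which is within $\delta$ of $u^*$ on that cube. Each summand of $F$ involves only one cube and its neighbors. So dynamic programming over slabs of $O(h^{1-d})$ cubes finds the best combination of list entries in the stated time. Its state consists of the choices on the two latest slabs and, for periodicity, on the first two. If $h<2/n$, use single pixels in place of cubes, and $\delta$-nets as lists.

\emph{Splitting $G$.}
For a constant $\tau\in(0,1]$, let $P:=\int_0^\tau\sin t\;e^{th^2\Delta}\,dt$. With $\mu=h^2\lambda_k$, the Fourier multiplier of $G-P$ is
\begin{equation}\label{eq:mult}
    e^{-\tau\mu}\,\frac{\cos\tau+\mu\sin\tau}{1+\mu^2}\in\big[0,\,e^{-16\tau h^2|k|^2}\big].
\end{equation}
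The heat kernel on $\Z$ is $p_T(l)=\frac1{2\pi}\int_{-\pi}^\pi e^{2T(\cos\xi-1)+il\xi}d\xi$. Take $T=tn^2h^2$ with $t\le1$, and shift the contour by $\pm i\alpha$, where $\alpha=1/(nh)\le1$. This gives
\[
    p_T(l)\le e^{2T(\cosh\alpha-1)-\alpha|l|}\,p_T(0)\le CT^{-1/2}e^{-\alpha|l|}.
\]
We periodize, multiply over the coordinates and integrate in $t$. As $d\le3$, the kernel of $P$ with respect to $\nu$ satisfies
\begin{equation}\label{eq:kernel}
    0\le P(x,x')\le C\sqrt\tau\,h^{-d}e^{-\dist(x,x')/h}.
\end{equation}

\emph{Local reconstruction.}
Fix a cube with center $x_0$, and define the weighted norm $\|\phi\|_*:=\max_xe^{-\dist(x,x_0)/(2h)}|\phi(x)|_\infty$. Every cube $X$ has a cut-off function $\chi$ with $\|\chi\|^2+h^4[\chi]^2\le Ch^d$. If $v$ is a best labeling of $u$, Lemma~\ref{lem:stable} gives
\[
    \int_X|v-v^*|_1\,d\nu\le Ch^de^{\dist(X,x_0)/(2h)}\|u-u^*\|_* .
\]
Summing against \eqref{eq:kernel} yields $\|P(v-v^*)\|_*\le C\sqrt\tau\,\|u-u^*\|_*$. Fix $\tau$ so that $C\sqrt\tau\le\frac12$.

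We have $u^*=w^*+Pv^*$ with $w^*:=(G-P)v^*$. Suppose that we know $w$ with $\|w-w^*\|_*\le\delta'$, where $\delta'$ is a small constant multiple of $\delta$. Start from $u=0$ and repeatedly replace $u$ by $w+Pv$, with $v$ a best labeling of $u$ and rounding errors at most $\delta'$. Each step halves the error in $\|\cdot\|_*$, up to an additive $2\delta'$. After $O(\Lambda)$ steps, $\|u-u^*\|_*\le5\delta'$, so $u$ is within $\delta$ of $u^*$ on the chosen cube.

It remains to enumerate candidates for $w$. By \eqref{eq:mult}, the trigonometric polynomial $w^*$ is bounded by $CBh^{-d}$ on complex polydiscs of radius $2h$ about real points. On cubes farther than $C\Lambda h$ from $x_0$, we may therefore take $w=0$. On each of the other $O(\Lambda^d)$ cubes, Cauchy's estimates allow us to use a Taylor polynomial of degree $O(\Lambda)$, in coordinates scaled by $h$, with coefficients of $O(\Lambda)$ bits. So a suitable $w$ is described by $O(\Lambda^{2d+1})$ bits. Running the iteration for all descriptions produces the list.

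(b) We may assume $\sigma<1/4$. Take $H$ as above, with $r$ large. Fix an odd integer $q\ge5/\sigma$, and put $n=8qr$, $\kappa=\lceil r^\sigma\rceil$ and $K=\kappa n^4$. Place the vertex $(i_1,i_2)$ at the pixel with index $q(i_1+i_2,i_1-i_2)$. Adjacent vertices are then exactly $2q$ grid steps apart. All other pairs are at least $4q$ steps apart.

Let $L=n^{-2}\Delta$, a matrix of norm at most $8$. Eliminating $u$ gives
\begin{align*}
    e(v)&:=\frac NK\min_uJ(u,v)=\frac1K\sum_xg(x,v_x)+\frac12v^\top\!Av,\\
    A&:=\mathrm{Id}-G=\sum_{i\ge1}(-1)^{i-1}\kappa^{-i}L^{2i}.
\end{align*}
The entry $(L^{2i})_{xx'}$ vanishes if the pixels are more than $2i$ steps apart, and is a positive integer if they are exactly $2i$ steps apart. As $q$ is odd, $A_{xx'}\ge\frac12\kappa^{-q}$ for adjacent vertices. For the other pairs of vertices, $|A_{xx'}|=O_q(\kappa^{-2q})$.

Put $\gamma=\kappa^{-q}/(4\bar\omega)$ and $g(x,0)=0$. Let $g(x,1)=-K(\frac12A_{xx}+\gamma\omega_x)$ at the vertices, and $g(x,1)=+\infty$ elsewhere. On labelings of finite cost, $e$ differs from
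\[
    e_0(v):=\sum_{\{x,x'\}\text{ edge of }H}A_{xx'}v_xv_{x'}-\gamma\sum_{x\in H}\omega_xv_x
\]
by $O_q(r^4\kappa^{-2q})\le\gamma/4$. Deselecting one of two adjacent selected vertices lowers $e_0$ by at least $\gamma$. So every labeling that is not a maximum weight independent set exceeds $\min e_0$ by at least $\gamma$.

Take $\varepsilon=\gamma/4$. As $K\ge N$, a best labeling $v$ of an $\varepsilon$-optimal $u$ satisfies $e_0(v)\le\min e_0+3\gamma/4$, and hence solves the instance $H$. Here $\Lambda=O(\log r)$ and $K^{1/4-\sigma}=O(r^{1-\sigma})$. The supposed running time would be $2^{o(r)}$, contradicting ETH.
\qed
\end{proof}

\para{Absolute Laplacian regularization}
The other regularizer considered in \cite{loewenhauser,vl} is convex but not strongly convex. For it, Theorem~\ref{thm:lp} fails unless $\mathrm P=\mathrm{NP}$.

\begin{proposition}\label{prop:abs}
Let $d=2$, $s=1$ and $R(u)=\|\Delta u\|_1$, and fix any rational $K>0$. For data terms \eqref{eq:rho}, finding $u$ with $F(u)\le\min F+1$ is NP-hard, even with three labels and $B$ polynomial in $n$.
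\end{proposition}

\begin{proof}
Place $H$ as before, with $q=1$. Its vertices lie on the even pixels of the checkerboard, and two of them are adjacent exactly when they share an odd neighbor. Let $B$ be a multiple of $4$. Allow only the label $B/4$ on odd pixels, the labels $0$ and $B$ on vertices, and $0$ elsewhere. Let $g(x,B)=NB(2-\omega_x/\bar\omega)$ at vertices, and let the other allowed labels cost nothing.

For an allowed labeling $v$, write $v_x=B\xi_x$ on even pixels. Let $k_z$ be the number of neighbors of an odd pixel $z$ that carry the label $B$. Then
\[
    |Lv|_x=B(1+2\xi_x),\qquad |Lv|_z=B\big(1-k_z+2(k_z-1)^+\big).
\]
Since $R(v)=\sum|Lv|$ and $\sum_zk_z=4\sum_x\xi_x$, we obtain
\[
    J(v,v)=B\Big(N+2\sum_z(k_z-1)^+-\sum_{x\in H}\omega_x\xi_x/\bar\omega\Big).
\]
The minimizers are the maximum weight independent sets, and every other labeling is worse by at least $B/\bar\omega$. As $R$ is $8n^2$-Lipschitz for $\|\cdot\|$, we have $0\le J(v,v)-\min_uJ(u,v)\le32n^4/K$. Choose $B>\bar\omega(1+32n^4/K)$. Then a best labeling of any $u$ with $F(u)\le\min F+1$ solves the instance $H$.
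\qed
\end{proof}

\para{The critical dimension}
The continuous embedding in (A1) just fails for the Laplacian when $d=4$, and for the first-order Horn--Schunck regularizer \cite{horn} when $d=2$. Lemma~\ref{lem:stable} still applies in both cases.

\begin{proposition}\label{prop:critical}
Let $R=\frac12[\cdot]^2$ on $\Omega_n$, where either $d=4$ and $[u]=\|\Delta u\|$, or $d=2$ and $[u]^2=\langle u,-\Delta u\rangle$. For data terms \eqref{eq:rho} with fixed $s$ and $K$, all global minimizers can be computed exactly in time $\exp(O(\log^4(NB)))$ times a polynomial in the input length.
\end{proposition}

\begin{proof}
Now $u^*=Gv^*$, where $G$ has the multiplier $K/(K+\lambda_k^{d/2})$. Its kernel with respect to $\nu$ is positive definite, with constant diagonal $\mu=\sum_kK/(K+\lambda_k^{d/2})=O_K(\log n)$.

Suppose $\|u-u^*\|_\infty\le\delta$, and let $v$ be a best labeling of $u$. Lemma~\ref{lem:stable} with $\chi=1$ gives $\|v-v^*\|_1\le C\delta$, where $C=s2^{s+1}$. So each component of $u^*-Gv$ lies in the convex hull of the $2N$ functions $\pm C\delta\,G(\cdot,x)$. In the Hilbert space with reproducing kernel $G$, these have norm $C\delta\sqrt\mu$, and point evaluations have norm $\sqrt\mu$.

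We use Maurey's sampling argument \cite{pisier}. Draw $p$ of these functions independently, according to the convex combination. Their average has mean squared error at most $C^2\delta^2\mu/p$ in the Hilbert norm. So some average has uniform error at most $C\delta\mu/\sqrt p$. With $p=\lceil4C^2\mu^2\rceil$, one of $(2N)^{sp}$ explicit candidates is within $\delta/2$ of $u^*$.

Start from $u=0$ and $\delta=sNB$, and branch over all candidates. After $O(\log(NB))$ rounds we have $C\delta<1/N$, so that $v=v^*$ on some branch. Comparing $F(Gv)$ over all branches gives the result.
\qed
\end{proof}

% ==============================================================================
\section{Conclusion}

For semiconcave data terms and strongly convex Laplacian regularization in dimension at most three, finitely many global coordinates suffice for an exact lifting of the vectorial problem. Fixing them makes the smoothed regularizer submodular up to a term of rank one, and invariance under constant shifts forces lifted minimizers to concentrate. For this class, this provides the global solutions and the projection sought in \cite{vl}.

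The lifted functional is nonlocal, and $m$ grows with $K$, so we do not claim a practical method for weak regularization. In 2D, Theorem~\ref{thm:K} shows that under ETH no method avoids a cost exponential in a power of $K$. We do not know the smallest possible $m$, or whether the degree of the polynomial in Theorem~\ref{thm:lp} can be made independent of $K$. Dirichlet boundary conditions and hard constraints on the range of $u$ destroy the shift invariance and are not covered.

% ==============================================================================
\end{document}
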